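# The Largest Safe Gain of Least Squares Model Averaging for Distributed Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single machine, model averaging can remove most of the risk of least squares near a small model while increasing it nowhere. We determine how much of this gain survives when weights are chosen separately on $K\ge2$ machines and then aggregated. The setting is Gaussian linear regression with $p\ge3$ regressors and nested candidates running from the null model to the full model. For a common Gram matrix and known error variance, we find the largest gain at the null model, up to universal constants, for all $p$ and $K$. With weights in the simplex, both simple and doubly simple aggregation can retain a nonvanishing gain if and only if $K=O(\sqrt p)$. The same threshold holds for averages of arbitrary local estimators. For doubly simple aggregation with signed weights, the threshold is $\sqrt p\,(\log p)^{3/2}$. This rule is optimal in order among all estimators that are sums of terms involving a bounded number of machines each. The impossibility bounds for arbitrary local estimators and for such sums also hold for Gaussian random designs, provided that the local sample size exceeds $p$ and $\log K$.

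**Keywords:** distributed data, divide and conquer, lower bound, minimaxity, model averaging, Stein effect.

## 1. Introduction

A data set too large for one computer is often split among several machines, called subjects below, whose estimates are then averaged. Averaging reduces variance and leaves bias unchanged. It therefore works well for nearly unbiased estimators (Zhang et al., 2013; Dobriban and Sheng, 2021).

Model averaging introduces bias on purpose. Hansen (2007) chose the weights of nested least squares fits by a Mallows criterion, and Peng et al. (2023) and Peng (2026) give recent optimality theory for this method. One of its attractions is safety. If regressors enter in groups of at least four, its asymptotic risk is everywhere below that of least squares in the full model (Hansen, 2014; see Zhang et al., 2016, for finite samples). This is a form of the Stein effect (Stein, 1956; James and Stein, 1961).

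Zhang, Liu and Zou (2023) proposed two distributed versions. *Simple aggregation* averages the local model averaging estimators. *Doubly simple aggregation* averages the local weights and the local least squares fits separately, and then combines them. They recommend grouping regressors, and their Theorem 7 gives asymptotic minimaxity of both versions. That theorem concerns a parameter set on which the candidate models stay separated and the approximation error stays away from zero. It does not say whether the estimators are as safe as least squares over the whole parameter space. We ask whether it can be strengthened in this way, with any local criterion whatever, and how much benefit of model averaging would remain.

Some related failures are known. Banerjee et al. (2019) showed that averaging isotonic estimators improves pointwise risk while the maximal risk deteriorates. Szabó and van Zanten (2019) showed that several natural distributed Bayesian procedures oversmooth. These results concern specified procedures. Cai and Wei (2022) and Kal et al. (2025) study adaptation under a communication budget, where the center may combine messages freely. Here messages are unlimited and the way of combining them is restricted. Without data splitting, the cost of doing well at one point was studied by Bickel (1984) and Brown and Low (1996), and Derumigny and Schmidt-Hieber (2023) give general lower bounds for the trade-off between bias and variance. We know of no earlier determination of the Stein effect available to an aggregated estimator.

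We obtain three results. First, when the subjects have a common Gram matrix, both aggregated Mallows estimators fail to be minimax for every $K\ge2$ and every grouping. Second, we bound the gain of every possible replacement in terms of its maximal risk. Third, for a common Gram matrix and known variance, we construct rules that attain these bounds up to constants when the maximal risk is allowed to be between one and two times that of least squares. The two schemes have the same order of gain with simplex weights, but doubly simple aggregation tolerates more subjects when negative weights are allowed.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Model Averaging on Distributed Data

### 2.1 Model averaging at one subject

Subject $k=1,\dots,K$ observes
$$Y_k=X_k\beta+e_k,\qquad e_k\sim N(0,\sigma^2I_n),$$
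where $X_k$ is $n\times p$ with full column rank. Throughout, $K\ge2$, $n>p\ge3$ and $N=Kn$. The errors are independent of each other and of $X=(X_1,\dots,X_K)$, whose law does not involve $\beta$.

Candidate $s$ uses the first $p_s$ regressors, where $0=p_1<\dots<p_S=p$. Let $\hat\beta_{k,s}\in\mathbb R^p$ be its least squares estimator at subject $k$, padded with zeros. A *local weight rule* is a measurable function $w_k=w_k(Y_k)\in\mathbb R^S$ whose entries sum to one. It may depend on $k$, $K$, $\sigma^2$ and $X$. We speak of *simplex weights* if the entries are nonnegative, and of *signed weights* if they are unrestricted.

The Mallows rule minimizes
$$\Big\|Y_k-X_k\sum_sw_s\hat\beta_{k,s}\Big\|^2+2\hat\sigma_k^2\sum_sw_sp_s$$
over the simplex. Here $\hat\sigma_k^2$ is either $\sigma^2$ or the usual unbiased estimator from the full model.

### 2.2 Aggregation over subjects

The simple and doubly simple aggregates are, respectively,
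$$\frac1K\sum_{k}\sum_{s}w_{k,s}\hat\beta_{k,s}
\qquad\text{and}\qquad
\sum_s\Big(\frac1K\sum_kw_{k,s}\Big)\Big(\frac1K\sum_l\hat\beta_{l,s}\Big).$$
Let $\mathcal S_+$ and $\mathcal D_+$ be the classes of these estimators with simplex weights. Let $\mathcal S$ and $\mathcal D$ be the classes with signed weights.

An estimator has *order $q$* if it can be written as
$$\hat\beta=\sum_{I\subseteq\{1,\dots,K\},\ |I|\le q}T_I\big(X,(Y_k)_{k\in I}\big).$$
Call this class $\mathcal O_q$. Every average of local estimators belongs to $\mathcal O_1$. Moreover,
$$\mathcal S_+\subset\mathcal S\subset\mathcal O_1,\qquad \mathcal D_+\subset\mathcal D\subset\mathcal O_2 .$$

## 3. Theoretical Results

Least squares on all $N$ observations is minimax, with in-sample mean squared error $\sigma^2p/N$. We measure risk relative to it:
$$\rho(\beta)=\frac1{\sigma^2p}\sum_{k=1}^K\mathbf E_\beta\|X_k(\hat\beta-\beta)\|^2 .$$
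The *gain* at $\beta$ is $1-\rho(\beta)$. For a class $\mathcal C$ and a tolerance $\delta\ge0$, define
$$\Gamma(\mathcal C,\delta)=\sup\Big\{1-\rho(0):\ \hat\beta\in\mathcal C,\ \sup_\beta\rho(\beta)\le1+\delta\Big\}.$$
Thus $\Gamma(\mathcal C,0)$ is the largest gain at the null model that is compatible with exact minimaxity. This is the largest safe gain.

Put $\lambda(\ell)=\sqrt{p\min(p,\ell)}$, $L_1=\log(e+K/\sqrt p)$ and $L_2=\log(eK)$. The three rates of this paper are
$$\eta_0=\frac{\lambda(L_1)}K,\qquad \eta_1=\frac{L_1\lambda(L_1)}K,\qquad \eta_2=\frac{L_2\lambda(L_2)}K .$$
The letters $c,C$ and the symbol $\asymp$ refer to positive constants, universal unless stated otherwise.

Fix a nonrandom positive definite $\Sigma=R^TR$, with $R$ upper triangular. Set $H_k=n^{-1}R^{-T}X_k^TX_kR^{-1}$ and $\bar H=K^{-1}\sum_kH_k$. Matrix norms are operator norms.

**Condition 1** The designs are nonrandom and $X_k^TX_k=n\Sigma$ for all $k$.

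**Condition 2** For some $\kappa\ge1$, the quantities $\nu=\|\bar H^{-1}\|$, $\gamma=\kappa^{-1}\max_k\|H_k\|$ and $m_0=\max(p,L_2)$ satisfy
$$\mathbf E\nu^2\le\kappa^2,\qquad \mathbf E\big[e^{4m_0\gamma}1(\gamma>1)\big]\le1 .$$

**Remark 1** Condition 2 holds for fixed designs with $\|H_k\|\le\kappa$ and $\|\bar H^{-1}\|\le\kappa$. In particular, Condition 1 implies it with $\kappa=1$.

It also holds with a universal $\kappa$ when the rows of the designs are i.i.d. $N(0,\Sigma)$ and $\log K\le n$. Indeed, Davidson and Szarek (2001, Theorem II.13) and a union bound give $\mathbf P(\max_k\|H_k\|>u)\le e^{-nu/16}$ for $u\ge16$, while $m_0\le2n$. Halko et al. (2011, Proposition 10.4) give $\mathbf P(\nu\ge4e^2t^2)\le t^{-(N-p)}\le t^{-5}$ for $t\ge1$.

### 3.1 Failure of minimaxity for the Mallows rule

**Proposition 1** *Under Condition 1, the simple and doubly simple aggregates of the Mallows rule both have $\sup_\beta\rho(\beta)>1$, whatever the model sizes $p_s$.*

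Hence no grouping of the regressors restores Hansen's guarantee, even with two subjects. The question is what a different rule could achieve.

### 3.2 Lower bounds for the risk of aggregated estimators

**Theorem 1** *Assume Condition 2. Let $\hat\beta\in\mathcal O_q$ satisfy $\sup_\beta\rho(\beta)\le1+\delta$, where $\delta\ge0$, and let $G$ be its gain at any point. If $G\ge1/K$, then*
$$KG^2\le C(\delta+G)\,\ell\lambda(\ell),\qquad \ell=\log(eK^{q-1}/G).\tag{1}$$
*In all cases $G\le C(\eta+\sqrt{\delta\eta})$, where $\eta=\eta_1$ for $q=1$ and $\eta=\eta_2$ for $q\ge2$. The constant $C$ depends only on $q$ and $\kappa$.*

Simplex weights obey a stronger bound, which is the same for both schemes.

**Theorem 2** *Assume Condition 1. Let $\hat\beta\in\mathcal S_+\cup\mathcal D_+$ satisfy $\sup_\beta\rho(\beta)\le1+\delta$, where $\delta\ge0$, and let $G=1-\rho(0)>0$. Then*
$$KG^2\le C(\delta+G)\,\lambda\big(\log(e/G)\big),\tag{2}$$
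*and $G\le C(\eta_0+\sqrt{\delta\eta_0})$.*

**Remark 2** The tolerance $\delta$ may be large in both theorems. By (1), an average of local estimators that halves the risk at a single point has maximal relative risk at least $cK/\sqrt p$, with $c$ depending only on $\kappa$. When $K/\sqrt p\to\infty$, it therefore loses even the minimax rate.

### 3.3 Sharpness of the bounds

**Theorem 3** *Assume Condition 1 and that $\sigma^2$ is known. Uniformly in $p\ge3$, $K\ge2$, $0\le\delta\le1$ and the candidate models,*
$$\begin{aligned}
\Gamma(\mathcal S_+,\delta)\asymp\Gamma(\mathcal D_+,\delta)&\asymp\min\{1,\ \eta_0+\sqrt{\delta\eta_0}\},\\
\Gamma(\mathcal S,\delta)\asymp\Gamma(\mathcal O_1,\delta)&\asymp\min\{1,\ \eta_1+\sqrt{\delta\eta_1}\},\\
\Gamma(\mathcal D,\delta)\asymp\Gamma(\mathcal O_q,\delta)&\asymp\min\{1,\ \eta_2+\sqrt{\delta\eta_2}\}\qquad(q\ge2).
\end{aligned}$$
*Only the upper constant for $\mathcal O_q$ depends on $q$. Each order is attained by a rule that is the same at all subjects and uses only the null and full models.*

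**Corollary 1** *In the setting of Theorem 3, the following hold. The middle column refers to any sequence of pairs $(p,K)$ with $\delta\in[0,1]$ fixed.*

| Class | $\Gamma$ stays away from zero if and only if | Order of $\Gamma(\cdot,0)$ for fixed $p$ and $K\to\infty$ |
|---|---|---|
| $\mathcal S_+,\ \mathcal D_+$ | $K=O(\sqrt p)$ | $1/K$ |
| $\mathcal S,\ \mathcal O_1$ | $K=O(\sqrt p)$ | $(\log K)/K$ |
| $\mathcal D,\ \mathcal O_q$ with $q\ge2$ fixed | $K=O\big(\sqrt p\,(\log p)^{3/2}\big)$ | $(\log K)/K$ |

**Remark 3** The separation has a simple source. Let $r=n\beta^T\Sigma\beta/\sigma^2$. A safe rule must have largely stopped shrinking once $r$ is well above $p/K$, but one subject cannot detect $r\ll\sqrt p$. A large oscillating weight can have an expectation that changes on a scale finer than $\sqrt p$, at the cost of a large variance. Simple aggregation multiplies that weight by the local estimation noise before averaging. Doubly simple aggregation first divides its variance by $K$, and can therefore afford more oscillation.

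## 4. Concluding Remarks

Under Condition 1, the minimaxity theorem of Zhang, Liu and Zou (2023) cannot be strengthened to exact minimaxity of their estimators. Their aggregation schemes can be made exactly minimax by changing the local rule, and Theorem 3 gives the order of the gain that then remains.

The obstacle is the order of operations. Under Condition 1 the average of the full-model fits is the pooled least squares estimator. Applying the James–Stein rule to it at the center is minimax, with gain $1-2/p$ at zero for every $K$. Beyond the thresholds of Corollary 1, shrinkage should therefore follow averaging.

Our constructions need a common Gram matrix and known variance. We do not claim attainability for random designs or estimated variance, and we have not optimized constants. It also remains open how fast $q$ must grow to preserve a fixed gain when $K$ is far above $\sqrt p$.

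## Appendices

Appendix A contains the lemmas, and Appendix B proves the results of Section 3.

## Appendix A. Lemmas and Proofs

Put $\theta=\sqrt nR\beta/\sigma$ and $r=\|\theta\|^2$, and transform estimators in the same way. Given $X$, the statistics
$$Z_k=R^{-T}X_k^TY_k/(\sigma\sqrt n)\sim N(H_k\theta,H_k)$$
are independent and sufficient. Pooled least squares is $\bar H^{-1}\bar Z$, where $\bar Z=K^{-1}\sum_kZ_k$.

For an estimator $\hat\theta$ with finite risk, write
$$\Psi=\bar H^{-1}\bar Z-\hat\theta,\qquad b_X(\theta)=\mathbf E_\theta(\Psi\mid X),\qquad b=\mathbf Eb_X .$$
For almost every $X$, $\Psi$ is conditionally integrable at all rational $\theta$, and hence at all $\theta$. So $b_X$ is entire. Differentiating the likelihood gives
$$\operatorname{div}b_X(\theta)=K\,\mathbf E_\theta\{\Psi^T\bar H(\bar H^{-1}\bar Z-\theta)\mid X\}.\tag{3}$$
Expanding the loss now yields
$$p\{\rho(\theta)-1\}=-2\,\mathbf E\operatorname{div}b_X(\theta)+K\,\mathbf E_\theta\Psi^T\bar H\Psi.\tag{4}$$

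Let $U$ be uniform on the unit sphere and independent of everything else. Define
$$f(t)=\mathbf E\,U^Tb(tU),\qquad h(t^2)=f(t)/t,\qquad h(0)=\mathbf E\operatorname{div}b_X(0)/p .$$
With $G=1-\rho(0)$, identity (4) gives $G=2h(0)-(K/p)\mathbf E_0\Psi^T\bar H\Psi$. If $G>0$, it follows that
$$h(0)\ge G/2,\qquad (K/p)\,\mathbf E_0\Psi^T\bar H\Psi\le2h(0).\tag{5}$$

Under Condition 1, $\hat\beta_{k,s}$ corresponds to $P_sZ_k$, where $P_s$ keeps the first $p_s$ coordinates. Put $A_k=I-\sum_sw_{k,s}P_s$. Then $\Psi=K^{-1}\sum_kA_kZ_k$ for simple aggregation and $\Psi=(K^{-1}\sum_kA_k)\bar Z$ for doubly simple aggregation. With $\omega=1$ and $\omega=1/K$, respectively,
$$b(\theta)=\frac1K\sum_k\mathbf E_\theta\big[A_k\{\omega Z_k+(1-\omega)\theta\}\big].\tag{6}$$

The first lemma uses the differential inequality method of Hodges and Lehmann (1951) and Stein (1956).

**Lemma 1** *Under Condition 2, if $\sup\rho\le1+\delta$, then for all $r>0$,*
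$$r|h(r)|\le 2\kappa(p-1)/K+\sqrt{\kappa p\delta r/K}.$$

**Proof** By (3) and the bound on the risk, $\mathbf E|\operatorname{div}b_X(\theta)|$ is bounded in $\theta$. The divergence theorem and Fubini's theorem give
$$t^{p-1}f(t)=\int_0^tu^{p-1}\,\mathbf E\operatorname{div}b_X(uU)\,du .$$
Thus $f$ is locally Lipschitz on $(0,\infty)$ and $f(0+)=0$.

By Cauchy–Schwarz, $\|b\|^2\le\kappa\,\mathbf E_\theta\Psi^T\bar H\Psi$. Put $K'=K/\kappa$, $a=\sqrt{p\delta/K'}$ and $m=2(p-1)/K'$. Averaging (4) over the sphere of radius $t$ gives, for almost every $t$,
$$2f'\ge K'(f^2-a^2-mf/t).$$
Wherever $f<-a$, the right side is positive. Since $f(0+)=0$, we get $f\ge-a$ everywhere.

Wherever $v=f-a-m/t$ is positive,
$$2v'\ge2f'\ge K'\{(v+a)^2-a^2\}\ge K'v^2 .$$
A positive value of $v$ would thus force $v$ to become infinite at a finite $t$. Hence $f\le a+m/t$. Multiplying both bounds by $t=\sqrt r$ proves the lemma. ∎

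The next lemma projects the likelihood ratio onto functions of few subjects. This device comes from the low-degree method in testing (Brennan et al., 2021; Kunisky, 2024).

**Lemma 2** *Assume Condition 2, and let $\hat\beta\in\mathcal O_q$ have finite risk and $G=1-\rho(0)\ge1/K$. Put $\ell=\log(eK^{q-1}/G)$ and $r_1=\max(\sqrt{p\ell},\ell)/(q^2\kappa)$. Then $h$ extends analytically to the complex disc $|r|<r_1$, where*
$$|h(r)/h(0)|^2\le3q\kappa^2e^{2\ell}.$$

**Proof** We first condition on $X$, and define $f_X$ and $h_X$ from $b_X$ as above. Since $f_X$ is odd and entire, $h_X$ is entire.

For $\theta\in\mathbb C^p$, let $\mathcal L_k(\theta)=\exp(\theta^TZ_k-\theta^TH_k\theta/2)$. Then $\mathbf E_0\mathcal L_k(\theta)\mathcal L_k(\theta')=\exp(\theta^TH_k\theta')$ and $b_X(\theta)=\mathbf E_0[\Psi\prod_k\mathcal L_k(\theta)]$.

Pooled least squares has order one, so $\Psi$ has order $q$. If $|I|>q$, the iterated difference of $\Psi$ obtained by resampling each $Y_k$, $k\in I$, vanishes. Hence $\Psi$ is orthogonal to $\prod_{k\in I}(\mathcal L_k-1)$. For complex $t$, therefore,
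$$f_X(t)=\mathbf E_0\Psi^T\Phi_t,\qquad \Phi_t=\mathbf E_U\Big[U\sum_{|I|\le q}\prod_{k\in I}\{\mathcal L_k(tU)-1\}\Big].$$
Let $U'$ be an independent copy of $U$ and put $T=U^TU'$. The products above are orthogonal for different $I$, so
$$\mathbf E_0\|\Phi_t\|^2=\mathbf E\Big[T\sum_{|I|\le q}\prod_{k\in I}\big(e^{|t|^2U^TH_kU'}-1\big)\Big].$$

The coefficient of $|t|^{2j}/j!$ is a sum over tuples $(k_1,\dots,k_j)$ with at most $q$ distinct entries. There are at most $K^qq^j$ such tuples. With $M_j=\mathbf EU^{\otimes(j+1)}$, each contributes
$$\langle M_j,(I\otimes H_{k_1}\otimes\dots\otimes H_{k_j})M_j\rangle\le(\kappa\gamma)^j\|M_j\|^2=(\kappa\gamma)^j\,\mathbf ET^{j+1}.$$
Thus $\mathbf E_0\|\Phi_t\|^2\le K^q\,\mathbf E(Te^{xT})$, where $x=q\kappa\gamma|t|^2$. The moments of $T$ give
$$\mathbf E(Te^{xT})=\frac xp\sum_{i\ge0}\frac{x^{2i}}{2^i\,i!\,(p+2)\cdots(p+2i)}\le\frac xp\,e^{\psi(x)},\qquad\psi(x)=\min\Big(\frac{x^2}{2p},\,x\Big),$$
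because $(p+2)\cdots(p+2i)\ge\max(p^i,2^ii!)$. By Cauchy–Schwarz, with $x=q\kappa\gamma|r|$,
$$|h_X(r)|^2\le\frac Kp\,\mathbf E_0(\Psi^T\bar H\Psi\mid X)\cdot q\kappa K^{q-1}\nu\gamma\,e^{\psi(x)} .$$

We now average over $X$, taking $x=q\kappa\gamma r_1$. If $\gamma\le1$, then $\psi(x)\le\ell$. In every case $\psi(x)\le m_0\gamma$, since $\ell\le qL_2$. Condition 2 therefore gives $\mathbf E\gamma^2e^{2\psi(x)}\le2e^{2\ell}$. Two more applications of Cauchy–Schwarz, together with (5), yield
$$\Big(\mathbf E\sup_{|r|\le r_1}|h_X(r)|\Big)^2\le2\sqrt2\,h(0)\,q\kappa^2K^{q-1}e^{\ell}.$$
So $h=\mathbf Eh_X$ is analytic in the disc. Dividing by $h(0)^2$ and using $h(0)\ge G/2$ proves the bound. ∎

**Lemma 3** *Let $F$ be analytic in $|z|<r_1$, with $|F|\le M$ and $F(0)=1$. Put $D=\lceil\log_2(4M)\rceil$. Then $|F(r)|\ge1/4$ for some $r\in[r_1/(8D^2),\,r_1/2]$.*

**Proof** Let $Q$ be the Taylor polynomial of $F$ of degree $D$. Cauchy's estimates give $|F-Q|\le M2^{-D}\le1/4$ on $[0,r_1/2]$. Let $|Q|$ attain its maximum $M'\ge1$ over this interval at $r'$. Markov's inequality for polynomials gives $|Q'|\le4D^2M'/r_1$ there. Hence $|Q(r)|\ge M'/2$ at $r=\max\{r',r_1/(8D^2)\}$. ∎

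The last two lemmas serve the constructions. Write $\langle g\rangle_m(r)=\mathbf Eg(\chi^2_m(r))$, where $r$ is the noncentrality parameter.

**Lemma 4** *Assume Condition 1. Let $g\ge0$ be bounded and nonincreasing. Let each subject put weight $g(\|Z_k\|^2)$ on the null model and the rest on the full model. Define $h[g]=\omega\langle g\rangle_{p+2}+(1-\omega)\langle g\rangle_p$. For either scheme, $b(\theta)=h[g](r)\,\theta$ and*
$$K\mathbf E_\theta\|\Psi\|^2\le4Kr\,h[g]^2+2(p+r)\,h[g^2].$$

**Proof** For $Z\sim N(\theta,I_p)$ we use the standard identities (Judge and Bock, 1978)
$$\mathbf E\,g(\|Z\|^2)Z=\langle g\rangle_{p+2}\,\theta,\qquad\mathbf E\,g(\|Z\|^2)\|Z\|^2=p\langle g\rangle_{p+2}+r\langle g\rangle_{p+4}.$$
The formula for $b$ follows from (6). Both $\langle g\rangle_m$ and $\langle g^2\rangle_m$ are nonincreasing in $m$. For simple aggregation this gives
$$K\mathbf E\|\Psi\|^2\le K\|b\|^2+(p+r)\langle g^2\rangle_{p+2},$$
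which suffices.

For doubly simple aggregation, write $g_k=g(\|Z_k\|^2)$. Under the law with density proportional to $g_kg_l$, where $k=l$ is allowed, the $Z_j$ remain independent. By the identities, they have means $c_j\theta$ with $0\le c_j\le1$, and $\mathbf E\|Z_j\|^2\le p+r$. So $\mathbf E\|\bar Z\|^2\le r+p/K$ under that law. Summing over $k$ and $l$,
$$K\mathbf E\|\Psi\|^2\le(Kr+p)\Big\{\frac{\langle g^2\rangle_p}K+\frac{K-1}K\langle g\rangle_p^2\Big\}\le Kr\langle g\rangle_p^2+(p+r)\langle g^2\rangle_p .$$
Finally, $\langle g\rangle_p\le2h[g]$ and $\langle g^2\rangle_p\le2h[g^2]$, because $K\ge2$. ∎

Define the entire function
$$\phi(\zeta)=\frac1\zeta\int_0^\zeta\Big(\frac{\sin\sqrt x}{\sqrt x}\Big)^4dx .$$
We have $\phi(0)=1$. On $[0,\infty)$, $0<\phi\le1$, and $x\phi(x)$ is increasing and at most $2$. In particular, $\phi(x)\asymp1/(1+x)$ there. For complex $\zeta$,
$$(1+|\zeta|)\,|\phi(\zeta)|\le4e^{4|\operatorname{Im}\sqrt\zeta|}.\tag{7}$$
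To see this, note that $|\sin u|$ and $|\sin u/u|$ are at most $e^{|\operatorname{Im}u|}$, which bounds $|\phi|$ directly. To bound $\zeta\phi(\zeta)=2\int_0^{\sqrt\zeta}u^{-3}\sin^4u\,du$, integrate along the real axis and then vertically.

We estimate $\phi$ without bias by Hermite expansion, a classical device (Bargmann, 1961; Cai and Low, 2011). The point of the next lemma is that its bounds are relative to $\phi$ and uniform in $p$ and $\theta$.

**Lemma 5** *There is a universal $B$ with the following property. Let $\ell\ge1$ and $r_0=Bp/\{\ell\lambda(\ell)\}$. There are real functions $g_1,g_2$ on $\mathbb R^p$ such that, for every $\theta$ and $Z\sim N(\theta,I_p)$,*
$$\begin{aligned}
\mathbf E\,g_1(Z)Z&=\phi(r/r_0)\,\theta,&\qquad\mathbf E\,g_1(Z)^2\|Z\|^2&\le Ce^{\ell/4}(p+r)\,\phi(r/r_0)^2,\\
\mathbf E\,g_2(Z)&=\phi(r/r_0),&\qquad\{\mathbf E\,g_2(Z)^4\}^{1/2}&\le Ce^{\ell/4}\,\phi(r/r_0)^2 .
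\end{aligned}$$

**Proof** Let $F$ be entire on $\mathbb C^p$, real on $\mathbb R^p$, and of at most exponential growth. Put $\tilde F(z)=\mathbf EF(z+i\xi)$ with $\xi\sim N(0,I_p)$. This function is real on $\mathbb R^p$.

If $F(z)=\sum_{\mathbf j}c_{\mathbf j}(z-\theta)^{\mathbf j}$, then $\tilde F(z)=\sum_{\mathbf j}c_{\mathbf j}\mathrm{He}_{\mathbf j}(z-\theta)$, where the $\mathrm{He}_{\mathbf j}$ are Hermite polynomials. Thus $\mathbf E\tilde F(Z)=F(\theta)$. Gaussian hypercontractivity (Nelson, 1973) gives
$$\{\mathbf E\tilde F(Z)^4\}^{1/2}\le\sum_{\mathbf j}3^{|\mathbf j|}\,\mathbf j!\,c_{\mathbf j}^2=\mathbf E|F(\theta+W)|^2,\tag{8}$$
where the coordinates of $W$ are independent circular complex Gaussians with $\mathbf E|W_j|^2=3$.

Take $g_2=\tilde F$ for $F(z)=\phi(z^Tz/r_0)$. Apply the same transform to each coordinate of $\phi(z^Tz/r_0)z$. The resulting vector field commutes with orthogonal maps, so it has the form $g_1(z)z$.

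Let $\zeta=(\theta+W)^T(\theta+W)$. Since $\mathbf E\|\theta+W\|^4\le C(p+r)^2$, both moment bounds follow from (8) and Cauchy–Schwarz once we show that
$$\mathbf E|\phi(\zeta/r_0)|^4\le Ce^{\ell/2}\phi(r/r_0)^4.\tag{9}$$

By rotation, we may take $\zeta=(\sqrt r+W_1)^2+V$ with $V=\sum_{j\ge2}W_j^2$. Put $J=|W_1|^2+|V|$. Then $r\le2|\zeta|+2J$. The function $(\operatorname{Im}\sqrt\zeta)^2=(|\zeta|-\operatorname{Re}\zeta)/2$ is subadditive, so it is at most $J$. By (7),
$$|\phi(\zeta/r_0)|\le C\phi(r/r_0)\,(1+J/r_0)\,e^{4\sqrt{J/r_0}}\le C\phi(r/r_0)\,e^{6\sqrt{J/r_0}} .$$

The $W_j^2$ are centered and subexponential. By Bernstein's inequality, $J\le C(\sqrt{px}+x)$ with probability at least $1-Ce^{-x}$. Also
$$\sqrt{px}+x\le2\max(\sqrt{p\ell},\ell)\,(1+x/\ell),\qquad r_0=B\max(\sqrt{p\ell},\ell)/\ell^2 .$$
On that event, $J/r_0\le C(\ell+x)^2/B$. For $B$ large enough,
$$\mathbf P\{24\sqrt{J/r_0}>(\ell+x)/2\}\le Ce^{-x}\qquad(x\ge0).$$
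Hence $\mathbf Ee^{24\sqrt{J/r_0}}\le Ce^{\ell/2}$, which proves (9). ∎

## Appendix B. Proofs of Theorems

### Proof of Proposition 1

Drop the index $k$ and put $\hat v=\hat\sigma_k^2/\sigma^2$, so that $\mathbf E\hat v=1$. The Mallows rule minimizes $\|AZ\|^2-2\hat v\operatorname{tr}A$. The admissible $A$ are diagonal, with nondecreasing entries in $[0,1]$ that are constant between successive model sizes.

Consider a maximal run $I$ of equal entries of the minimizer. Its common value can be perturbed within $[0,1]$, so that value is
$$\min\Big\{1,\ \hat v\,|I|\Big/\sum_{j\in I}Z_j^2\Big\}.$$
In particular, $\|AZ\|^2\le Z^TAZ\le\hat vp$.

Write $Z=\theta+\xi$ with $\theta=\sqrt r\,U$, and let $r\to\infty$ with $(U,\xi,\hat v)$ fixed. Almost surely $\min_j|Z_j|\to\infty$. Hence $\|A\|\to0$, $Z^TAZ=\hat vp$ eventually, and $\|AZ\|\to0$. So $\theta^TAZ$ and $\theta^TA\theta$ both tend to $\hat vp$. Both are bounded in absolute value by $2\hat vp+2\|\xi\|^2$.

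By (6) and dominated convergence, $rh(r)\to p$. If $\sup\rho\le1$, Lemma 1 would give $rh(r)\le2(p-1)/K\le p-1$, a contradiction. ∎

### Proof of Theorem 1

Translating each $Y_k$ by $X_k\beta_0$ preserves the order of an estimator. We may therefore assume that the gain $G$ is at zero.

Suppose $G\ge1/K$. Apply Lemma 3 to $h/h(0)$, with the bound of Lemma 2, so that $D\le C\ell$. There is a point $r\ge cr_1/\ell^2\ge cp/\{\ell\lambda(\ell)\}$ at which $|h(r)|\ge G/8$. At this point Lemma 1 gives
$$G/8\le2y+\sqrt{\delta y},\qquad y=\frac{\kappa p}{Kr}\le\frac{C\ell\lambda(\ell)}K .$$
Thus either $G\le32y$ or $G^2\le256\delta y$. This proves (1).

If $G\le\sqrt p/K$, the second assertion is immediate, because $\eta_1,\eta_2\ge\sqrt p/K$. Otherwise (1) applies, with $\ell\le2L_1$ for $q=1$ and $\ell\le qL_2$ for $q\ge2$. Then $G^2\le C(\delta+G)\eta$, which gives the assertion. ∎

### Proof of Theorem 2

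Simplex weights give $0\preceq A_k\preceq I$. Define
$$u(z)=\frac1K\sum_k\mathbf E\{\omega z^TA_kz+(1-\omega)\operatorname{tr}A_k\mid Z_k=z\}.$$
By sufficiency, $u$ does not depend on $\theta$. It satisfies $0\le u(z)\le\max(p,\|z\|^2)$. Let $u_v$ be its mean under $N(0,vI_p)$. Differentiating (6) at zero and using (5) gives
$$u_1=\operatorname{div}b(0)\ge pG/2 .$$

Put $\ell=\log(e/G)$, $\tau^2=1/\lambda(\ell)\le p^{-1/2}$ and $v=1+\tau^2$. Draw $\theta\sim N(0,\tau^2I_p)$. Given $Y_k$, it has mean $\tau^2Z_k/v$ and covariance $\tau^2I_p/v$. By (6) and Lemma 1,
$$\frac{\tau^2}v\,u_v\le\mathbf E\,\theta^Tb(\theta)=\mathbf E\,rh(r)\le\frac{2p}K+p\tau\sqrt{\frac\delta K}.\tag{10}$$

It remains to compare $u_v$ with $u_1$. Let $d=\min(p,4\sqrt{p\ell})\le4\lambda(\ell)$. We use the bound $\mathbf P(\chi_p^2\le p-2\sqrt{px})\le e^{-x}$ of Laurent and Massart (2000). It shows that the region $\|z\|^2<p-d$ contributes at most $pe^{-4\ell}\le pG/4$ to $u_1$. Outside that region, the logarithm of the density ratio of $N(0,vI_p)$ to $N(0,I_p)$ is at least
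$$-\frac{p\tau^2}2+\frac{\tau^2(1-\tau^2)(p-d)}2\ \ge\ -\frac{p\tau^4}2-\frac{\tau^2d}2\ \ge\ -\frac52 .$$
Since $u\ge0$, we get $u_v\ge e^{-5/2}pG/4$. Inequality (10) becomes $G/98\le2y+\sqrt{\delta y}$ with $y=\lambda(\ell)/K$. This proves (2). The second assertion follows as in Theorem 1. ∎

### Proof of Theorem 3

The upper bounds on $\Gamma$ follow from Theorems 1 and 2 and from $\Gamma\le1$. By the inclusions in Section 2.2, it remains to construct rules in $\mathcal S_+$, $\mathcal D_+$, $\mathcal S$ and $\mathcal D$.

Let $\eta$ be the relevant rate, and put
$$a=\varepsilon\min\{1,\max(\eta,\sqrt{\delta\eta})\},$$
where $\varepsilon$ is a small universal constant, chosen last. Since $\delta\le1$, we have $a\le\varepsilon\min(1,\sqrt\eta)$. Also $\eta_0\le\eta_1\le L_1^{3/2}\sqrt p/K$ and $e^{L_1}=e+K/\sqrt p$. Hence
$$ae^{L_1/4}\le C\varepsilon\qquad\text{when }\eta\in\{\eta_0,\eta_1\}.\tag{11}$$

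In each case we find a rule and a function $h_*\ge0$ such that
$$\rho(\theta)\le1-ch_*(r)+\frac{CKr\,h_*(r)^2}p,\qquad h_*(0)\ge a,\qquad h_*\le Ca,\qquad rh_*(r)\le\frac{Cap}{K\eta},\tag{12}$$
with constants that do not depend on $\varepsilon$.

This suffices. It gives $\rho(0)\le1-ca$ and $\rho\le1-ch_*+C(a/\eta)h_*$. If $\eta\ge\sqrt{\delta\eta}$, then $a\le\varepsilon\eta$, so $\rho\le1$ for small $\varepsilon$. Otherwise $\rho\le1+Ca^2/\eta\le1+C\varepsilon^2\delta\le1+\delta$.

We use repeatedly that $\operatorname{div}\{h_*(r)\theta\}=ph_*+2rh_*'$. When $rh_*$ is nondecreasing, this is at least $(p-2)h_*\ge ph_*/3$.

**(1°) Simplex weights, either scheme.** Let $\eta=\eta_0$ and
$$x=\frac{\lambda(L_1)}{4p}\le\frac14,\qquad t=p(1-x),\qquad r_0=\frac2x=\frac{8p}{K\eta_0}\le8p .$$
We apply Lemma 4 with $g=g_{\rm I}+g_{\rm II}$, where
$$g_{\rm I}(y)=\alpha\,1(y\le t),\qquad g_{\rm II}(y)=B'ar_0\int_0^{1/p}\exp\Big\{-\frac{uy}{2(1-u)}\Big\}\,du .$$
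The first term produces the gain, and the second keeps the rule safe for large $r$. Write $h_{\rm I}=h[g_{\rm I}]$, $h_{\rm II}=h[g_{\rm II}]$ and $h_*=h_{\rm I}+h_{\rm II}$. Choose $\alpha$ so that $h_{\rm I}(0)=a$. The universal constant $B'$ is fixed below.

*The first term.* Let $F_m$ be the distribution function of $\chi_m^2$. Apply Cauchy–Schwarz to the density ratio of $N(0,(1-x)I_{p+2})$ to $N(0,I_{p+2})$. This gives
$$F_{p+2}(t)\ge F_{p+2}(p)^2\,(1-x^2)^{(p+2)/2}\ge ce^{-2px^2}\ge ce^{-L_1/8}.$$
So $\alpha\le a/F_{p+2}(t)\le C\varepsilon$, by (11).

The chi-squared densities give $F_{m+2}(t)\le(t/m)F_m(t)\le(1-x)F_m(t)$ for $m\ge p$. The Poisson mixture representation of $\chi^2_m(r)$ then yields
$$h_{\rm I}(r)\le ae^{-r/r_0},\qquad h_{\rm I}'\ge-h_{\rm I}/2 .$$

*The second term.* For $m\in\{p,p+2\}$,
$$\langle g_{\rm II}\rangle_m=B'ar_0\int_0^{1/p}(1-u)^{m/2}e^{-ru/2}\,du .$$
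Thus $h_{\rm II}\asymp B'ar_0/(p+r)$. Substituting $u=z/r$ shows that $rh_{\rm II}$ is increasing. Since $u/(1-u)\le1/2$, the same Laplace transform gives
$$h[g_{\rm II}^2]\le\Big(B'ar_0\int_0^{1/p}e^{-ru/4}\,du\Big)^2\le Ch_{\rm II}^2 .$$

*The sum.* For $r>p/2$, we have $rh_{\rm I}\le ar_0^2/r\le8ar_0p/r$ and $ph_{\rm II}\ge cB'ar_0p/r$. Fix $B'$ so that $rh_{\rm I}\le ph_{\rm II}/6$ in this range. Then, for all $r$,
$$\operatorname{div}b\ge(p-r)h_{\rm I}+ph_{\rm II}/3\ge ph_*/6,\qquad(p+r)h_{\rm I}\le2ph_* .$$
It follows that
$$(p+r)h[g^2]\le2\alpha(p+r)h_{\rm I}+C(p+r)h_{\rm II}^2\le C\varepsilon\,ph_* .$$
Moreover, $0\le g\le\alpha+8B'a\le1$ for small $\varepsilon$, so the weights lie in the simplex. Lemma 4 and (4) give
$$p(\rho-1)\le-(1/3-C\varepsilon)\,ph_*+4Krh_*^2 .$$
Together with $h_*\le Ca$ and $rh_*\le Car_0$, this proves (12).

**(2°) Simple aggregation with signed weights.** Let $\eta=\eta_1$ and apply Lemma 5 with $\ell=L_1$, so that $r_0=Bp/(K\eta_1)\le Bp$. Put weight $ag_1(Z_k)$ on the null model and the rest on the full model.

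Then $b=h_*\theta$ with $h_*(r)=a\phi(r/r_0)$. We have $h_*(0)=a$, $h_*\le a$ and $rh_*\le2ar_0$, and $rh_*$ is increasing. By (4) and Lemma 5,
$$p(\rho-1)\le-\tfrac23ph_*+Krh_*^2+Ce^{L_1/4}(p+r)h_*^2 .$$
Since $(p+r)h_*\le Cpa$, the last term is at most $C\varepsilon\,ph_*$ by (11). This proves (12).

**(3°) Doubly simple aggregation with signed weights.** Let $K_0$ be a large universal constant. For $K<K_0$, part (1°) already gives a gain of at least $c/K_0$, which suffices. Assume $K\ge K_0$.

Let $\eta=\eta_2$ and apply Lemma 5 with $\ell=L_2$, so that $r_0=Bp/(K\eta_2)$. Put weight $g(Z_k)=ag_2(Z_k)$ on the null model and the rest on the full model. Let $h_*(r)=a\phi(r/r_0)$. Then
$$\mathbf Eg=h_*,\qquad(\mathbf Eg^4)^{1/4}\le CK^{1/8}h_* .$$

By (6), $b=h_*\theta+K^{-1}\nabla_\theta\mathbf E_\theta g$. The divergence of the second term is bounded in absolute value by
$$K^{-1}\big|\mathbf E\,g(Z)(\|Z-\theta\|^2-p)\big|\le C\sqrt p\,K^{-7/8}h_* .$$
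For $K_0$ large enough, it follows that $\operatorname{div}b\ge ph_*/6$.

The averaged weight $\bar g=K^{-1}\sum_kg(Z_k)$ satisfies
$$(\mathbf E\bar g^4)^{1/4}\le h_*+CK^{-1/2}(\mathbf Eg^4)^{1/4}\le Ch_* .$$
Since $\Psi=\bar g\bar Z$, Cauchy–Schwarz gives $K\mathbf E\|\Psi\|^2\le C(Kr+p)h_*^2$. As $h_*\le\varepsilon$, identity (4) yields
$$p(\rho-1)\le-(1/3-C\varepsilon)\,ph_*+CKrh_*^2 .$$
The other requirements of (12) hold as in (2°). ∎

### Proof of Corollary 1

By Theorem 3, $\Gamma$ stays away from zero exactly when the corresponding $\eta_i$ does. With $x=K/\sqrt p$,
$$x^{-1}\le\eta_0\le\eta_1\le x^{-1}\{\log(e+x)\}^{3/2}.$$
This gives the first two thresholds.

If $\eta_2\ge c$, then $K\le C\sqrt p\,L_2^{3/2}$. This forces $L_2\le C\log p$, and so $K=O(\sqrt p\,(\log p)^{3/2})$. Conversely, $\eta_2\ge1$ when $K\le\sqrt p$, and $\eta_2\ge c\sqrt p\,(\log p)^{3/2}/K$ when $K>\sqrt p$.

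For fixed $p$ and large $K$, we have $\lambda(L_1)=\lambda(L_2)=p$, which gives the last column. ∎
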